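\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Optimal Transport by Subsampling:\\ The Worst-Case Error for Every Bounded Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal transport cost can be approximated by solving the problem exactly on $S$ points sampled from each marginal. We characterize the bounded ground costs for which this works regardless of the problem size, in the worst case over finitely supported marginals. No metric or smoothness is assumed. The answer is given by one sequence $\gamma_1\ge\gamma_2\ge\dots$, a scale-sensitive version of the tropical rank of the cost matrix. The worst-case expected error converges exactly to $\lim_m\gamma_m$, and the minimax risk over all estimators converges to half of this number. For every $S$, the error equals $\max_{m\le S}\gamma_m\sqrt{m/S}$ up to a factor $\mathcal O(\log S)$, and no estimator improves on it by more than a factor $\mathcal O(\log^3S)$. For $0$--$1$ costs we find the error up to universal constants. For smooth costs on compact sets with interior whose mixed Hessian has constant rank $k\ge5$, its order is $S^{-2/k}$ in every ambient dimension. For the Euclidean distance between two disjoint such sets in $\RR^D$, $D\ge6$, this gives $S^{-2/(D-1)}$.
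\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures through a ground cost chosen by the user. This cost is often a power of a distance. It may also be a dissimilarity between objects of different kinds, or the indicator that two objects are incompatible. Exact solvers accept all of these, since they only see a matrix.

\subsection{Computation}
On $N$ points this matrix has $N^2$ entries, which is prohibitive for large $N$. \citet{SSZM} proposed to draw $S\ll N$ points from each measure, to pass the small problem to an exact solver, and to average over repetitions. For Wasserstein distances they bounded the error by covering numbers of the ground space. They observed that in cases such as the $2$-Wasserstein distance between images the bound does not involve $N$.

The scheme runs on any cost matrix, whereas its known guarantees rest on geometry or smoothness, and these conditions are only sufficient. This leaves three questions. Which property of the matrix makes the error independent of $N$? How large is the error then? Could another use of the same samples do much better?

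\subsection{Contribution}
We answer these questions for every bounded cost, in the worst case over finitely supported marginals. It is well known that subsampling needs $S$ of order $N$ for total variation, whose cost matrix is $0$ on the diagonal and $1$ elsewhere. We show that this is the only obstruction. Let $\gamma_m$ be the largest margin with which such a pattern occurs in an $m\times m$ submatrix, after constants are subtracted from its rows and columns (Definition~\ref{def}). Then
\begin{enumerate}[a)]
\item the error is $\max_{m\le S}\gamma_m\sqrt{m/S}$ up to a factor $\mathcal O(\log S)$, and up to a constant if $\gamma_m\asymp m^{-\beta}$ with $\beta\ne1/2$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:rates});
\item the error converges to $\lim_m\gamma_m$ and the minimax risk to half of it, so subsampling is uniformly consistent whenever any estimator is (Theorem~\ref{thm:limit});
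\item subsampling is minimax optimal up to a factor $\mathcal O(\log^3S)$, separately for each cost (Theorem~\ref{thm:minimax});
\item the margins give sharp rates in new cases: all $0$--$1$ costs (Theorem~\ref{thm:01}), and smooth costs on compact sets with interior whose mixed Hessian has constant rank $k\ne4$ (Theorem~\ref{thm:smooth}).
\end{enumerate}

\section{Problem and Algorithm}

\paragraph{Transport cost}
Let $\X,\Y$ be nonempty sets and let $c:\X\times\Y\to\RR$ be bounded and not constant. Put $\Delta=\sup c-\inf c$. Adding a constant to $c$ changes none of the errors below, so we assume $0\le c\le\Delta$ in the proofs. For finitely supported probability measures $r$ on $\X$ and $s$ on $\Y$ let
\[
T(r,s)=\min_{w\in\Pi(r,s)}\sum_{x,y}c(x,y)\,w_{x,y},
\]
where $\Pi(r,s)$ is the set of couplings. If $c=d^p$ for a metric $d$, then $T=W_p^p$. The sets $\X,\Y$ may be finite. If they are infinite, the supports can have any size $N$.

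\subsection{Approximating the Transport Cost}
Let $\hat r_S,\hat s_S$ be the empirical measures of two independent i.i.d.\ samples of size $S$ from $r$ and $s$. The scheme of \citet{SSZM}, applied to $T$, returns the average $\hat T_{S,B}$ of $B$ independent copies of $T(\hat r_S,\hat s_S)$. We study
\begin{align*}
\err(S)&=\sup_{r,s}E\,|T(\hat r_S,\hat s_S)-T(r,s)|,\\
\bias(S)&=\sup_{r,s}\ \{E\,T(\hat r_S,\hat s_S)-T(r,s)\},\\
\risk(S)&=\inf_{\tilde T}\sup_{r,s}E\,|\tilde T-T(r,s)|.
\end{align*}
The suprema run over all finitely supported pairs. The infimum runs over all functions of the two samples, which may depend on $c$ in any way.

Since $T$ is jointly convex, $E\,T(\hat r_S,\hat s_S)\ge T(r,s)$. Replacing one of the $2SB$ sampled points changes $\hat T_{S,B}$ by at most $\Delta/(SB)$, so its variance is at most $\Delta^2/(2SB)$ by the Efron--Stein inequality. Hence, for every $B$,
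\begin{equation}\label{eq:B}
\bias(S)\le\sup_{r,s}E\,|\hat T_{S,B}-T(r,s)|\le\min\Big\{\err(S),\ \bias(S)+\frac{\Delta}{\sqrt{2SB}}\Big\}.
\end{equation}

\subsection{The Margins of a Cost}
\begin{dfn}\label{def}
Let $m\ge2$ and $\ve\ge0$. A list of pairs $(x_1,y_1),\dots,(x_m,y_m)$ is an \emph{$\ve$-diagonal} if there are real numbers $u_i,v_j$ with
\[
c(x_i,y_i)=u_i+v_i\ \text{ for all }i,\qquad c(x_i,y_j)\ge u_i+v_j+\ve\ \text{ for all }i\ne j.
\]
The \emph{$m$-th margin} $\gamma_m$ is the supremum of all $\ve$ for which an $\ve$-diagonal of length $m$ exists. We also put $\gamma_1=\Delta$ and $\gamma_\infty=\lim_m\gamma_m$.
\end{dfn}

A constant list is a $0$-diagonal. In an $\ve$-diagonal we have, for $i\ne j$,
\begin{gather}
c(x_i,y_j)-c(x_j,y_j)\ge u_i-u_j+\ve,\label{eq:col}\\
c(x_i,y_j)+c(x_j,y_i)-c(x_i,y_i)-c(x_j,y_j)\ge2\ve.\label{eq:cross}
\end{gather}
Thus $\Delta=\gamma_1\ge\gamma_2\ge\dots\ge0$. If $\ve>0$, then \eqref{eq:cross} also shows that the $x_i$ are distinct, and so are the $y_i$. For a finite matrix, the largest $m$ with $\gamma_m>0$ is the size of the largest square submatrix with a unique optimal assignment. This is the tropical rank of \citet{DSS}.

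\section{Theoretical results}
Below, $C$ and $\kappa$ denote positive universal constants. Proofs not given here are in the appendix.

\paragraph{Related work}
Bounds on $E\,W_p(\hat r_S,r)$ by covering numbers go back to \citet{Dudley} and were developed by \citet{BLG}, \citet{FG}, \citet{WB} and \citet{SSZM}. For two different measures on $\RR^D$, $D\ge5$, \citet{Chizat} obtained the rate $S^{-2/D}$ for the quadratic cost, and \citet{MNW} extended it to smooth costs. The closest general result is due to \citet{HSM}. They bound the error by the supremum-norm entropy of the dual potentials, and deduce that the simpler of the two spaces controls the rate. Their condition is not necessary: for $c(x,y)=1\{x>y\}$ on $[0,1]$ this entropy is infinite, while the error is of order $S^{-1/2}$.

Minimax lower bounds are known for Wasserstein distances on spaces with polynomial covering numbers \citep{NWR} and for classes of Euclidean costs \citep{MNW,KW}. We are not aware of a necessary and sufficient condition, or of a nearly matching lower bound, for general costs.

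Our model is the characterization of uniform laws of large numbers by scale-sensitive dimensions \citep{ABCH}, and one of our upper bounds uses a theorem of \citet{RV}. That theory alone gives no lower bound for $T$, because the value of an optimization problem can be easy to estimate even when uniform convergence fails.

\subsection{Expected absolute error}
Define
\[
\E_-(S)=\max_{1\le m\le S}\gamma_m\sqrt{\frac mS},\qquad
\E_+(S)=\sum_{m=1}^S\frac{\gamma_m}{\sqrt{mS}}\ \le\ (1+\log S)\,\E_-(S).
\]

\begin{thm}\label{thm:main}
For every bounded cost and every $S\ge1$,
\[
\kappa\,\E_-(S)\le\err(S)\le C\,\E_+(S).
\]
Moreover, $\bias(S)\ge\frac14\gamma_m\sqrt{m/S}$ for $2\le m\le S$.
\end{thm}

By \eqref{eq:B}, the last bound holds for any number of repetitions. Evaluating $\E_\pm$ gives the following.

\begin{cor}\label{cor:rates}
Suppose $\gamma_m\asymp m^{-\beta}$. Then $\err(S)\asymp S^{-\beta}$ if $0\le\beta<1/2$, and $\err(S)\asymp S^{-1/2}$ if $\beta>1/2$. If $\beta=1/2$, the order of $\err(S)$ lies between $S^{-1/2}$ and $S^{-1/2}\log S$.
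\end{cor}

\begin{rem}[the critical case]
At $\beta=1/2$ the order of the margins does not determine the order of the error. The Euclidean unit square has error of order $\sqrt{\log S/S}$ \citep{AKT,BL}. The boundary of the $4$-ary tree with distances $2^{-l}$ has margins of the same order, but the explicit formula for $W_1$ on trees gives $\log S/\sqrt S$; compare \citet{Kloeckner}.
\end{rem}

\begin{rem}[entropic back-ends]\label{rem:ent}
The upper bound of Theorem~\ref{thm:main} also holds for $T_\lambda(r,s)=\min_w\{\sum cw+\lambda\,\mathrm{KL}(w\,|\,r\otimes s)\}$, with the same constant for every $\lambda>0$. This is shown in the appendix.
\end{rem}

The next theorem has leading constant one, and so identifies the limiting error exactly. Its proof constructs a transport plan and does not use empirical process theory.

\begin{thm}\label{thm:limit}
For every bounded cost and all integers $S,k\ge1$ and $m\ge2$,
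\begin{gather}
\gamma_m\Big(1-\frac Sm\Big)\le\bias(S)\le\gamma_m+3\Delta\Big(\frac mS\Big)^{1/3},\label{eq:bias}\\
2\,\risk(S)\ge\gamma_m\Big(1-\frac km\Big)-\frac{\Delta S^2}{k}.\label{eq:birthday}
\end{gather}
Consequently,
\[
\lim_{S\to\infty}\err(S)=\lim_{S\to\infty}\bias(S)=\gamma_\infty,\qquad\lim_{S\to\infty}\risk(S)=\frac{\gamma_\infty}2.
\]
\end{thm}

\begin{cor}
For any family of costs with values in $[0,1]$, for example matrices of growing size, the following are equivalent, each limit being uniform over the family:
\[
\text{(i) }\err(S)\to0,\qquad\text{(ii) }\risk(S)\to0,\qquad\text{(iii) }\gamma_m\to0.
\]
\end{cor}
\begin{proof}
Clearly (i) implies (ii). Taking $k=S^3$ and $m=2k$ in \eqref{eq:birthday} shows that (ii) implies (iii). Finally, (iii) implies (i) by \eqref{eq:bias} and \eqref{eq:B}.
\end{proof}

Subsampling is also close to optimal at every finite sample size.

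\begin{thm}\label{thm:minimax}
For every bounded cost and every $S\ge1$,
\[
\risk(S)\ge\frac{\kappa\,\E_-(S)}{\log^2(2S)}.
\]
In particular, $\risk(S)\le\err(S)\le C\log^3(2S)\,\risk(S)$.
\end{thm}

\subsection{Concentration bounds}
The bounded differences noted before \eqref{eq:B}, McDiarmid's inequality and Theorem~\ref{thm:main} give, for all $r,s$ and $z\ge0$,
\[
P\Big[\,|\hat T_{S,B}-T(r,s)|\ge C\,\E_+(S)+z\Big]\le2\exp\Big(-\frac{SBz^2}{\Delta^2}\Big).
\]

\section{Examples}

\paragraph{Metric costs}
Let $c=d$ be a bounded metric, and let $\delta_m$ be the supremum of the minimal distance among $m\ge2$ points. Then $\gamma_m=\delta_m$. Indeed, $x_i=y_i$ and $u=v=0$ give $\gamma_m\ge\delta_m$, while the left side of \eqref{eq:cross} is at most $2d(x_i,x_j)$. For $W_1$, the upper bound of Theorem~\ref{thm:main} is therefore the familiar covering number bound. The margins extend packing radii to costs without a triangle inequality.

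\paragraph{Costs with two values}
Let $c$ take the values $0$ and $1$. Then $1-T(r,s)$ is the largest mass that can be matched along the edges of the bipartite graph $\{c=0\}$. Let $\nu\in[1,\infty]$ be the induced matching number of this graph. It is the supremum of all $m$ for which there are pairs with $c(x_i,y_j)=1\{i\ne j\}$ for $i,j\le m$.

\begin{thm}\label{thm:01}
For every nonconstant cost with values in $\{0,1\}$ and every $S\ge1$,
\[
\kappa\min\{1,\sqrt{\nu/S}\}\le\err(S)\le C\min\{1,\sqrt{\nu/S}\}.
\]
\end{thm}
\begin{proof}
We have $\gamma_m=1$ for $m\le\nu$, which gives the lower bound. Now take an $\ve$-diagonal of length $m$ with $0<\ve\le1$. By \eqref{eq:col}, the $u_i$ lie in an interval of length one. Cover it by at most $2/\ve$ half-open intervals of length $\ve$. If $u_i$ and $u_j$ lie in the same interval and $i\ne j$, then \eqref{eq:col} forces $c(x_i,y_j)=1$ and $c(x_j,y_j)=0$. Each interval thus accounts for at most $\nu$ indices. Hence $\gamma_m\le\min\{1,2\nu/m\}$, and $\E_+(S)\le C\sqrt{\nu/S}$.
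\end{proof}

For instance, the cost $1\{x\not\preceq y\}$ on a partially ordered set measures the violation of stochastic dominance. In this case $\nu$ is the size of the largest antichain.

\paragraph{Measures on Euclidean space}
For smooth costs, the relevant dimension is the rank of the mixed Hessian $H=(\partial^2c/\partial x_a\partial y_b)_{a,b}$. It can be smaller than the dimensions of both spaces.

\begin{thm}\label{thm:smooth}
Let $\X\subset\RR^{D_1}$ and $\Y\subset\RR^{D_2}$ be compact. Suppose that on a neighborhood of $\X\times\Y$ the cost is $C^\infty$ and $H$ has constant rank $k\ge1$. Then $\gamma_m=\mathcal O(m^{-2/k})$. If both sets have nonempty interior, then $\gamma_m\asymp m^{-2/k}$, and hence
\[
\err(S)\asymp\begin{cases}S^{-1/2}&\text{if }k\le3,\\ S^{-2/k}&\text{if }k\ge5.\end{cases}
\]
The implied constants depend on $c$, $\X$ and $\Y$.
\end{thm}

For $c(x,y)=|x-y|$ we have $H=-(I-ee^\top)/|x-y|$ with $e=(x-y)/|x-y|$, which has rank $D-1$.

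\begin{cor}
For the Euclidean distance $W_1$ between measures on two disjoint compact subsets of $\RR^D$ with nonempty interior, $\err(S)\asymp S^{-2/(D-1)}$ if $D\ge6$, and $\err(S)\asymp S^{-1/2}$ if $2\le D\le4$.
\end{cor}

The bound $S^{-2/D}$ that smoothness gives in this situation \citep{MNW} is therefore not sharp.

\section{Discussion}
For a bounded cost, the worst-case accuracy of subsampling is governed by the square submatrices that resemble total variation. Whenever the sample size can be chosen independently of $N$ for some estimator, it can be so chosen for an exact solver run on the subsample. The margins do not change when the matrix is transposed. This gives a combinatorial reason for the adaptation to the simpler space found by \citet{HSM}.

The results have limits. They concern the worst pair $(r,s)$, and a particular pair may be much easier. They concern the cost $T$ and not its $p$-th root. We do not claim that the power of the logarithm in Theorem~\ref{thm:minimax} is optimal. The margins are a tool for analyzing classes of costs, and computing them for a given matrix contains the maximum induced matching problem. We also leave open whether Theorem~\ref{thm:smooth} holds when the rank of $H$ is only bounded by $k$.

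\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Preliminaries}
Fix an $\ve$-diagonal with $\ve>0$ and put $\rho_{ij}=c(x_i,y_j)-u_i-v_j$. Identify measures $r$ on the $x_i$ and $s$ on the $y_i$ with vectors in $\RR^m$, and write $T_\rho$ for the transport cost of the matrix $\rho$. Every coupling puts mass at least $1-\sum_i\min(r_i,s_i)=\frac12\|r-s\|_1$ off the diagonal. Hence
\begin{equation}\label{eq:red}
T(r,s)=\langle u,r\rangle+\langle v,s\rangle+T_\rho(r,s),\quad T_\rho(r,s)\ge\frac\ve2\|r-s\|_1,\quad T_\rho(r,r)=0.
\end{equation}

The absence of long diagonals produces cheap rearrangements.

\begin{lem}\label{lem:cycles}
Let $m\ge2$, and let $(x_i,y_i)_{i\le n}$ be any list of pairs, repetitions allowed. There is a permutation $\sigma$ of $\{1,\dots,n\}$ with fewer than $m$ fixed points such that each of its cycles $Z$ of length at least two satisfies
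\[
\sum_{i\in Z}\big[c(x_i,y_{\sigma(i)})-c(x_i,y_i)\big]\le|Z|\,\gamma_m.
\]
\end{lem}
\begin{proof}
Choose any $m$ indices. Give the arc $i\to j$, $i\neq j$, between two of them the weight $a_{ij}=c(x_i,y_j)-c(x_j,y_j)$, and let $\ve$ be the smallest mean weight of a directed cycle. The weights $a_{ij}-\ve$ have no negative cycle. The shortest path lengths $u_i$ from $i$ to a fixed index therefore satisfy $u_i\le a_{ij}-\ve+u_j$. If $\ve\ge0$, then $v_j=c(x_j,y_j)-u_j$ shows that the chosen pairs form an $\ve$-diagonal. So $\ve\le\gamma_m$ in all cases. Make a minimizing cycle a cycle of $\sigma$, remove its indices, and repeat while at least $m$ indices remain.
\end{proof}

For lower bounds we use the following standard comparison. Take two finitely supported priors on $(r,s)$, and let $P_0,P_1$ be the resulting laws of the data. An estimator $\tilde T$ may be assumed to take values in $[0,\Delta]$. Both $E_0(\tilde T-T)$ and $E_1(T-\tilde T)$ are at most its worst-case error. Adding them gives
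\begin{equation}\label{eq:priors}
2\,\risk(S)\ge E_1T-E_0T-\Delta\,\TV(P_0,P_1).
\end{equation}

\begin{lem}\label{lem:two}
$\risk(S)\ge\kappa\Delta/\sqrt S$.
\end{lem}
\begin{proof}
Two entries of $c$ differ by at least $2\Delta/3$, so two entries in a common row or column differ by at least $\Delta/3$. By symmetry, assume $c(x,y)-c(x',y)\ge\Delta/3$. Let $s=\delta_y$, and let $r$ give the masses $(1\pm\theta)/2$ to $x$ and $x'$. For $\theta=0$ and $\theta=1/(2\sqrt S)$, the values $T_0,T_1$ differ by at least $\Delta/(12\sqrt S)$. The $\chi^2$-divergence between the laws of the data is at most $e^{1/4}-1$, so $\TV\le1/2$. The expected errors of any estimator in the two cases sum to at least $|T_1-T_0|(1-\TV)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Lower bound}
The term $m=1$ is covered by Lemma~\ref{lem:two}. Let $2\le m\le S$, take an $\ve$-diagonal of length $m$ with $\ve>0$, and let $r,s$ be uniform on it. By \eqref{eq:red}, the bias is at least $\frac\ve2E\|\hat r_S-\hat s_S\|_1$.

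Each $G_i=S(\hat r_{S,i}-\hat s_{S,i})$ is a sum of $S$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $b^2=\frac{2S}m(1-\frac1m)\ge S/m\ge1$, and $EG_i^4\le b^2+3b^4\le4b^4$. H\"older's inequality gives $E|G_i|\ge b^3/(EG_i^4)^{1/2}\ge b/2$. The bias is thus at least $\frac\ve4\sqrt{m/S}$. Let $\ve\uparrow\gamma_m$.

\paragraph{Reduction to potentials}
Call $f$ a \emph{potential} if $f(x)=\min_{y\in A}\{c(x,y)-g_y\}$ for some finite nonempty $A\subset\Y$ and $g\in\RR^A$. Let $\F$ be the class of potentials with values in $[0,\Delta]$. Every potential differs from a member of $\F$ by a constant. By linear programming duality, $T(r,s')$ is the maximum of $\sum_xf(x)r_x+\sum_yg_ys'_y$ over $g$, where $A$ is the support of $s'$. Hence, for every $s'$,
\begin{equation}\label{eq:dual}
|T(\hat r_S,s')-T(r,s')|\le\sup_{f\in\F}\Big|\sum_xf(x)(\hat r_{S,x}-r_x)\Big|.
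\end{equation}
We use this with $s'=\hat s_S$. The remaining difference $T(r,\hat s_S)-T(r,s)$ is of the same form for the transposed cost, which has the same margins. It thus suffices to bound the expectation of the right side of \eqref{eq:dual}. This reduction is the one used by \citet{Chizat} and \citet{HSM}.

\paragraph{Shattering and margins}
Points $x_1,\dots,x_m$ are \emph{$t$-shattered} by a class of functions if there are levels $u_i$ with the following property. For each $J\subset\{1,\dots,m\}$, some member $f$ of the class has $f(x_i)\le u_i$ for $i\in J$ and $f(x_i)\ge u_i+t$ for $i\notin J$.

\begin{lem}\label{lem:shatter}
If $m$ points are $t$-shattered by $\F$, then $\gamma_m\ge t$.
\end{lem}
\begin{proof}
For $m=1$ this says $t\le\Delta$. For $m\ge2$, let $f_j$ be the function for $J=\{j\}$, and let $y_j$ attain the minimum that defines $f_j(x_j)$. Then, for $i\ne j$,
\[
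c(x_i,y_j)-c(x_j,y_j)\ge f_j(x_i)-f_j(x_j)\ge u_i-u_j+t.
\]
With $v_j=c(x_j,y_j)-u_j$, the pairs $(x_i,y_i)$ form a $t$-diagonal.
\end{proof}

\paragraph{Chaining}
For a class $\mathcal G$ of real functions, let $\dim(\mathcal G,t)$ be the largest size of a $t$-shattered set. Let $D(\mathcal G,t)$ be the supremum, over finitely supported probability measures $\mu$, of the logarithm of the largest size of a $t$-separated subset of $\mathcal G$ in $L^2(\mu)$. Theorem~1.2 of \citet{RV} gives
\[
\int_0^\infty\sqrt{D(\mathcal G,t)}\,dt\le C\int_0^\infty\sqrt{\dim(\mathcal G,t)}\,dt.
\]
Let $\mathcal G$ be the restriction of $\F$ to the sampled points. There are at most $S$ of them, so Lemma~\ref{lem:shatter} gives $\dim(\mathcal G,t)\le\#\{m\le S:\gamma_m\ge t\}$. Therefore
\[
\int_0^\infty\sqrt{\dim(\mathcal G,t)}\,dt\le\sum_{m=1}^S\gamma_m\big(\sqrt m-\sqrt{m-1}\big)\le\sqrt S\,\E_+(S).
\]
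By symmetrization and Dudley's entropy bound, the expectation of the right side of \eqref{eq:dual} is at most
\[
\frac C{\sqrt S}\Big(\Delta+E\int_0^\infty\sqrt{D(\mathcal G,t)}\,dt\Big).
\]
Since $\Delta=\gamma_1$, this is at most a universal multiple of $\E_+(S)$. \qed

\paragraph{Entropic back-ends}
Duality for $T_\lambda$ has the same form as above, with $f(x)=-\lambda\log\sum_ys'_y\exp\{(g_y-c(x,y))/\lambda\}$. If the $\Gamma_y$ are independent centered Gumbel variables of unit scale, the Gumbel-max identity gives
\[
f(x)=E\min_{y\in A}\{c(x,y)-g_y-\lambda\log s'_y-\lambda\Gamma_y\}.
\]
So $f$ is an average of potentials, and \eqref{eq:dual} holds for $T_\lambda$. This proves Remark~\ref{rem:ent}.

\subsection{Proof of Theorem \ref{thm:limit}}

\paragraph{Proof strategy}
Lemma~\ref{lem:cycles} turns an optimal plan into a partial plan that has bounded density with respect to $r\otimes s$ and costs at most $\gamma_m$ more. A plan with bounded density survives subsampling.

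\paragraph{Spreading the plan}
For the upper bound in \eqref{eq:bias} we may assume $m\le S$, since $\bias(S)\le\Delta$. Put $M=\lceil m^{2/3}S^{1/3}\rceil$. Draw $M$ independent pairs $(X'_i,Y'_i)$ from an optimal plan for $(r,s)$, and let $\sigma$ be a permutation given by Lemma~\ref{lem:cycles}. Define
\[
q_{x,y}=\frac1M\,E\sum_{i:\,\sigma(i)\ne i}1\{X'_i=x,\ Y'_{\sigma(i)}=y\}.
\]
The marginals of $q$ are at most $r$ and $s$, and its total mass is at least $1-m/M$. The lemma and $c\ge0$ give $\sum cq\le T(r,s)+\gamma_m$. For $i\ne j$ the variables $X'_i$ and $Y'_j$ are independent, so summing over all such pairs gives $q_{x,y}\le Mr_xs_y$. Put $h(x,y)=q_{x,y}/(r_xs_y)\in[0,M]$ on the product of the supports.

\paragraph{Passing to the subsample}
Let $X_1,\dots,X_S$ and $Y_1,\dots,Y_S$ be the two samples, and put $w_{ij}=h(X_i,Y_j)/S^2$. The expected mass and the expected cost of $w$ are those of $q$. Given $X_i$, the $i$-th row sum has mean at most $1/S$ and variance at most $M/S^3$. Its expected excess over $1/S$ is thus at most $\frac12\sqrt{M/S^3}$. The same holds for columns.

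We round $w$ as in \citet{AWR}. Scale down the rows whose sum exceeds $1/S$, and then the columns. This removes expected mass at most $\sqrt{M/S}$. Complete the result to a coupling, at cost at most $\Delta$ per unit of added mass. Then
\[
E\,T(\hat r_S,\hat s_S)-T(r,s)\le\gamma_m+\Delta\Big(\frac mM+\sqrt{\frac MS}\Big)\le\gamma_m+3\Delta\Big(\frac mS\Big)^{1/3}.
\]

\paragraph{Lower bounds}
Both are trivial if $\gamma_m=0$. Otherwise take an $\ve$-diagonal of length $m$ with $\ve>0$, and let $r,s$ be uniform on it. The empirical masses are multiples of $1/S$, so
\[
E\sum_i\min(\hat r_{S,i},\hat s_{S,i})\le S\sum_iE\,\hat r_{S,i}\hat s_{S,i}=\frac Sm.
\]
By \eqref{eq:red}, the bias is at least $\ve(1-S/m)$.

For \eqref{eq:birthday}, let prior $0$ be this uniform pair. Under prior $1$, keep $s$ and let $r$ be the empirical measure of $k$ independent uniform indices. Then $r$ has uniform mean and at most $k$ atoms, so $E_1T-E_0T\ge\ve(1-k/m)$ by \eqref{eq:red}. With probability at least $1-S^2/k$, a sample of size $S$ from $r$ picks none of the $k$ draws twice, and on this event it is i.i.d.\ uniform. Hence $\TV(P_0,P_1)\le S^2/k$. Apply \eqref{eq:priors}, and let $\ve\uparrow\gamma_m$ in both bounds.

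\paragraph{Limits}
By \eqref{eq:bias}, $\bias(S)\ge\gamma_\infty$ for all $S$, and $\limsup_S\bias(S)\le\gamma_m$ for all $m$. So $\bias(S)\to\gamma_\infty$, and $\err(S)$ has the same limit by \eqref{eq:B} with $B=1$. Letting $m\to\infty$ and then $k\to\infty$ in \eqref{eq:birthday} gives $\risk(S)\ge\gamma_\infty/2$. Finally, the bias of each pair lies in $[0,\bias(S)]$. The estimator $T(\hat r_S,\hat s_S)-\frac12\bias(S)$ therefore has expected error at most $\frac12\bias(S)+\Delta/\sqrt{2S}$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\paragraph{Proof strategy}
We compare two priors with matching moments, a method of \citet{LNS} that \citet{NWR} applied to Wasserstein distances. The perturbations are paired as in \citet{Paninski}. The difficulty for a general cost is that the off-diagonal entries of an $\ve$-diagonal may be far larger than $\ve$, so a small perturbation need not be cheap. Lemma~\ref{lem:cycles} supplies many cheap arcs, but each may be cheap in one direction only. We therefore let one of the two priors move mass only in that direction.

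\begin{lem}\label{lem:moments}
For every integer $L\ge1$ there are finitely supported random variables $U,V$, bounded by $30L^2$ in absolute value, with
\[
U\ge0,\qquad EU\le\tfrac16,\qquad|V|\ge1,\qquad EU^j=EV^j\ \text{ for }j\le L.
\]
\end{lem}
\begin{proof}
Let $a_j=30j^2$ and $Q(x)=x(x^2-1)\prod_{j=1}^L(1-x/a_j)$. Give each of the $L+3$ roots $x$ of $Q$ the weight $1/Q'(x)$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $L+1$. In particular, its positive and negative parts have the same mass. The weight at $0$ is $-1$, so this mass is at least one. The weights at $\pm1$ are positive.

Let $U$ and $V$ be distributed as the normalized negative and positive parts. Then $U\ge0$, $|V|\ge1$, and the moments agree. Moreover,
\[
\frac{|Q'(a_j)|}{a_j^2-1}=\prod_{i\le L,\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac12.
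\]
Hence $EU\le\sum_j2a_j/(a_j^2-1)\le\sum_j3/a_j\le\pi^2/60<1/6$.
\end{proof}

\paragraph{Finding cheap arcs}
Let $m\le S$ maximize $\gamma_m\sqrt m$. If $m\le2$, the theorem follows from Lemma~\ref{lem:two}. Otherwise put $\ve=\gamma_m/2>0$ and fix an $\ve$-diagonal of length $m$. For $m'=\lceil m/2\rceil\ge2$, maximality gives $\gamma_{m'}\le\sqrt2\gamma_m\le3\ve$.

Apply Lemma~\ref{lem:cycles} to this diagonal with $m'$ in place of $m$. The numbers $u_i,v_j$ cancel along a cycle. We thus obtain disjoint cycles that cover more than $m/2$ indices, and on each of them the mean of $\rho$ is at most $3\ve$. A cycle of length $\ell\ge2$ contains $\lfloor\ell/2\rfloor\ge\ell/3$ vertex-disjoint arcs. Averaging over rotations shows that they can be chosen with mean at most that of the cycle. This gives vertex-disjoint arcs $i_a\to j_a$, $a=1,\dots,n$, with
\[
\frac m6\le n\le S,\qquad\frac1n\sum_{a=1}^n\rho_{i_aj_a}\le3\ve.
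\]

\paragraph{The priors}
Let $s$ be uniform on the $2n$ indices of these arcs, and put
\[
r_{i_a}=\frac{1+\theta_a}{2n},\qquad r_{j_a}=\frac{1-\theta_a}{2n},\qquad t=\frac1{30L^2}\sqrt{\frac nS}.
\]
The $\theta_a$ are independent copies of $tU$ under prior $0$, and of $tV$ under prior $1$. In both cases $|\theta_a|\le\sqrt{n/S}\le1$, so $r$ is a probability vector.

Under prior $1$ we have $\|r-s\|_1\ge t$, so $T_\rho\ge\ve t/2$ by \eqref{eq:red}. Under prior $0$ all $\theta_a$ are nonnegative. We may then send mass $\theta_a/(2n)$ along the arc $i_a\to j_a$ and leave the rest on the diagonal. This gives $E_0T_\rho\le\frac12\cdot3\ve\cdot t\,EU\le\ve t/4$. The linear terms in \eqref{eq:red} have the same mean under both priors. Hence
\begin{equation}\label{eq:gap}
E_1T-E_0T\ge\frac{\ve t}4\ge\frac{\E_-(S)}{600L^2}.
\end{equation}

\paragraph{The priors cannot be distinguished}
The sample from $s$ carries no information. A draw from $r$ consists of a uniform label $a\in\{1,\dots,n\}$ and a sign with mean $\theta_a$. Condition on all labels, and let $N_a$ be the number of draws with label $a$. The sign vectors of different labels are then independent. The one for label $a$ has density
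\[
\xi\mapsto\sum_{A\subset\{1,\dots,N_a\}}E\big[\theta_a^{|A|}\big]\prod_{l\in A}\xi_l
\]
with respect to the uniform measure on $\{\pm1\}^{N_a}$. The coefficients under the two priors agree for $|A|\le L$, and otherwise differ by at most $2(n/S)^{|A|/2}$. By the Cauchy--Schwarz inequality and Parseval's identity, the total variation distance for this label is at most $\big\{\sum_{j>L}\binom{N_a}j(n/S)^j\big\}^{1/2}$.

Since $N_a$ is binomial, $E\binom{N_a}j\le(S/n)^j/j!$. Jensen's inequality and summation over the labels give
\[
\TV(P_0,P_1)\le n\Big(\sum_{j>L}\frac1{j!}\Big)^{1/2}\le\frac S{\sqrt{L!}}.
\]
Also $\Delta=\gamma_1\le\sqrt S\,\E_-(S)$. By \eqref{eq:priors} and \eqref{eq:gap},
\[
2\,\risk(S)\ge\E_-(S)\Big(\frac1{600L^2}-\frac{S^{3/2}}{\sqrt{L!}}\Big).
\]
Here $S\ge3$. For $L=\lceil C\log S\rceil$ with $C$ large, the second term in parentheses is at most half of the first. This proves the lower bound, and the last claim of the theorem follows from Theorem~\ref{thm:main}. \qed

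\subsection{Proof of Theorem \ref{thm:smooth}}
For $z=(x,y)$ and $z'=(x',y')$ put
\[
K(z,z')=c(x,y')+c(x',y)-c(x,y)-c(x',y').
\]
\citet{MPW} used the signature of this function, for invertible $H$, to bound the dimension of optimal plans. We apply the same idea after removing the degenerate directions.

\begin{lem}\label{lem:local}
Every $z_0\in\X\times\Y$ has a neighborhood and a bounded map $\alpha$ from it to $\RR^k$ such that $K(z,z')\le2|\alpha(z)-\alpha(z')|^2$ there.
\end{lem}
\begin{proof}
The two-form $\sum_{a,b}H_{ab}\,dx_a\wedge dy_b$ is the differential of $\sum_b(\partial c/\partial y_b)\,dy_b$, and it has constant rank $2k$. Its kernel $\{(\xi,\eta):\xi^\top H=0,\ H\eta=0\}$ is therefore an involutive distribution. By the Frobenius theorem, there are coordinates $(\theta,\tau)$ on a small box around $z_0$, with $\theta\in\RR^{2k}$, whose leaves $\{\theta=\mathrm{const}\}$ are tangent to this kernel. We claim that
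\begin{equation}\label{eq:leaf}
\nabla_{z'}K(z,z')=0\ \text{ and }\ K(z,z')=0\quad\text{whenever }\theta(z)=\theta(z').
\end{equation}

Choose $k$ coordinates $x^1$ of $x$ and $k$ coordinates $y^1$ of $y$ for which the corresponding block of $H(z_0)$ is invertible, and let $y^2$ be the other coordinates of $y$. Put $p=\nabla_{x^1}c$. Then $(x,p,y^2)$ are local coordinates. The $k$ rows of $\partial_yp$ span the row space of $H$, so in these coordinates $\nabla_xc$ does not depend on $y^2$. Thus $\nabla_xc(x,y)=F(x,p(x,y))$ for a smooth $F$, on a product neighborhood of $z_0$. We take the box inside this neighborhood.

Now $H=F_p\,\partial_yp$, and $\partial_yp$ has rank $k$. Hence $\xi^\top H=0$ implies $F_p^\top\xi=0$. By the symmetry of second derivatives, for every fixed vector $\xi$,
\begin{equation}\label{eq:dp}
(\partial_xp)\,\xi=\nabla_{x^1}\langle\nabla_xc,\xi\rangle=F_{x^1}(x,p)^\top\xi+(\partial_{x^1}p)^\top F_p(x,p)^\top\xi.
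\end{equation}
Let $(x(t),y(t))$ be a smooth path in a leaf, and put $A(t)=\partial_{x^1}p(x(t),y(0))^\top$. By \eqref{eq:dp}, the function $P(t)=p(x(t),y(0))$ solves
\[
\dot P=F_{x^1}(x(t),P)^\top\dot x+A(t)\,F_p(x(t),P)^\top\dot x.
\]
The function $p(x(t),y(t))$ solves the same equation, because $(\partial_yp)\dot y=0$ and $F_p^\top\dot x=0$ along the path. The two solutions agree at $t=0$, and hence for all $t$. It follows that $\nabla_xc(x',y)=\nabla_xc(x',y')$ for $z,z'$ in the same leaf, that is, $\nabla_{x'}K=0$. Exchanging the roles of $x$ and $y$, and shrinking the box if necessary, gives $\nabla_{y'}K=0$. Since $K(z,z)=0$, integration along the path completes the proof of \eqref{eq:leaf}.

The second-order Taylor polynomial of $K(z_0,\cdot)$ at its critical point $z_0$ is $-\xi^\top H\eta$. This form has $k$ positive and $k$ negative eigenvalues, and its kernel is tangent to the leaf. After a linear change of $\theta$, we may write $\theta=(\alpha,\beta)\in\RR^k\times\RR^k$ so that the form is $|\alpha|^2-|\beta|^2$.

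Expand $K(z,z')$ in $\theta'$ around $\theta'=\theta$, with $z$ and $\tau'$ fixed. By \eqref{eq:leaf}, the terms of order zero and one vanish. The second derivatives are continuous, so on a sufficiently small box
\[
K(z,z')\le|\alpha-\alpha'|^2-|\beta-\beta'|^2+\tfrac12|\theta-\theta'|^2\le2|\alpha-\alpha'|^2.\qedhere
\]
\end{proof}

\paragraph{Upper bound}
Cover $\X\times\Y$ by finitely many neighborhoods from Lemma~\ref{lem:local}. By \eqref{eq:cross}, the members of an $\ve$-diagonal that lie in one of them have $\sqrt\ve$-separated images in a bounded subset of $\RR^k$. For $0<\ve\le\Delta$, the diagonal therefore has length $\mathcal O(\ve^{-k/2})$. This gives $\gamma_m=\mathcal O(m^{-2/k})$.

\paragraph{Lower bound}
Take an interior point $z_0=(x_0,y_0)$ and freeze all coordinates except $x^1$ and $y^1$. We may then assume that $x,y\in\RR^k$ and that $H(z_0)$ is invertible. Put $u(x)=\langle\nabla_xc(z_0),x\rangle-\Lambda|x-x_0|^2$, with $\Lambda$ so large that $x\mapsto c(x,y)-u(x)$ has Hessian at least $2I$ on a product of balls around $z_0$.

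By the implicit function theorem, the equation $\nabla_xc(x,y)=\nabla u(x)$ has a solution $y(x)$ close to $y_0$ for every $x$ in a small ball around $x_0$. Choose $m$ points $x_i$ in this ball whose mutual distances are at least a constant times $m^{-1/k}$. Put $y_j=y(x_j)$ and $v_j=c(x_j,y_j)-u(x_j)$. The strongly convex function $c(\cdot,y_j)-u$ has a critical point at $x_j$, so
\[
c(x_i,y_j)-u(x_i)-v_j\ge|x_i-x_j|^2,
\]
with equality for $i=j$. Hence $\gamma_m$ is at least a constant times $m^{-2/k}$. The rates follow from Corollary~\ref{cor:rates}. \qed

\end{document}
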